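\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,bbm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ot}{\otimes}
\newcommand{\id}{\mathbbm 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Converse Beyond the Cutset Bound\\for the Classical-Quantum Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay with a classical input has to measure the quantum systems it receives. We show that this has a cost which joint measurements, quantum memory and coding cannot in general remove. Our main tool is a single-letter strengthening of the data processing inequality for measurements on one half of a bipartite system. It holds for any number of copies, provided the reference state is positive definite and has positive partial transpose (PPT). It gives an upper bound on the capacity of finite-dimensional classical-quantum relay channels which, for PPT outputs, subtracts an explicit penalty from the broadcast cut. We then solve the attainability question in Cover's relay problem for conditionally independent, full-rank outputs. A classical link of unlimited rate reaches the broadcast cut if and only if the relay can decode, at no loss in rate, a part of the message given which its states commute. For binary inputs and distinct full-rank receiver states, the cut is reached if and only if the relay's two states commute, whatever their rank. When these conditions fail, a gap remains even at infinite link rate, although entanglement between the relay and the receiver would close it.
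\end{abstract}

\section{Introduction}
The \emph{cutset bound}~\cite{CEG} is the basic converse for the relay channel~\cite{vdM}. It is the minimum of two terms. The multiple access cut treats the relay as part of the sender, and the broadcast cut treats it as part of the receiver. Cover~\cite{Cover} isolated the second term by connecting the relay to the receiver through a separate noiseless link, and asked how fast this link must be for the broadcast cut to be reached. For classical channels on finite alphabets, a finite rate always suffices.

\begin{prp}[Classical broadcast cut~\cite{CEG,Cover}]\label{prp:classical}
Suppose that on input $X$ the relay observes $Y_2$ and the receiver observes $Y_3$, all on finite alphabets. If the relay has a noiseless link of rate at least $\log|\mathcal Y_2|$ to the receiver, then the capacity is $\max_{p_X}I(X;Y_2Y_3)$.
\end{prp}

The relay simply forwards what it sees. Compress-forward coding is the rate-limited refinement of this strategy.

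In a classical-quantum (c-q) relay channel~\cite{SWV}, the inputs are classical and the outputs $B_2$ and $B_3$ are quantum. Ding, Gharibyan, Hayden and Walter~\cite{DGHW} showed that the multihop, decode-forward and partial decode-forward rates, as well as the cutset bound, keep their classical form. The partial decode-forward rate had first appeared in~\cite{SWV}. The authors of~\cite{DGHW} asked for further converses and for a quantum version of compress-forward, suggesting that the latter might require entanglement assistance. Pereg~\cite{Pereg} later gave a measure-forward rate, and Ilin and Pereg~\cite{IP} studied the transmission of quantum information with a classical relay link. To our knowledge, the cutset bound has remained the only general converse for the c-q relay channel.

Behind both questions lies the fate of Proposition~\ref{prp:classical}. Measuring noncommuting states one at a time loses information, but such losses often disappear over long blocks. Joint measurements attain the quantum relative entropy~\cite{HP}, and together with coding they attain the Holevo information~\cite{Holevo,SW}. A relay knows the codebook and may measure all of its systems at once. One might therefore hope that it can extract a classical record that serves the receiver as well as the quantum systems would, even when it cannot decode.

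We show that this hope fails. Suppose the output on input $x$ is $\rho_x\ot\tau_x$, with all states of full rank. Then a classical link of unlimited rate reaches the broadcast cut only if the following elementary scheme already does: the relay decodes an auxiliary codeword, given which its states commute, and then measures in their common eigenbasis (Theorem~\ref{thm:cover}). If the $\tau_x$ are of full rank and linearly independent, no rank assumption on the $\rho_x$ is needed, and the cut is reached exactly when the relay's states commute on the support of the optimal input distribution. These results rest on a new single-letter upper bound for c-q relay channels (Theorem~\ref{thm:converse}), which allows the relay's input to influence both outputs.

For classical channels, improvements on the cutset bound go back to Zhang~\cite{Zhang} and include~\cite{ARY,WBO,LO,EGN}. In Cover's model they concern links of limited rate, and the gap vanishes as that rate grows. The gap found here does not vanish. It is closer to the limitations of local measurements in state discrimination~\cite{PW,Bennett}, in data hiding~\cite{DLT}, and in environment-assisted communication~\cite{HK,WinterEnv}. Shor~\cite{Shor} proved a gap to the Holevo capacity for two pure states when each channel output is held by a separate party. Our setting has only two parties, each acting jointly on an entire block.

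The proof starts from the complex interpolation approach to recoverability of Wilde~\cite{Wilde} and of Junge, Renner, Sutter, Wilde and Winter~\cite{JRSWW}. We observe that, for a local measurement, one boundary value of their interpolating function is an overlap with a product vector. We bound this overlap by a weighted Cauchy--Schwarz inequality, as in Alberti's formula for the fidelity~\cite{Alberti}. The weight is constrained through its partial transpose, which makes the bound multiplicative. Partial transposition and separability have been used in this way before, notably by Rains~\cite{Rains} and Piani~\cite{Piani}. It is essential that our weight also acts on a copy of the unmeasured system, since this is what detects the loss for arbitrarily noisy product states.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lemma} states the local measurement lemma, and Section~\ref{sec:relay} applies it to the relay channel. The lemma is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusions} lists what remains open. The Appendix contains the one achievability argument we need.

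\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Systems and entropies:}
All alphabets and dimensions are finite, and logarithms are binary unless stated otherwise. We write $S$ for entropy and $D(\rho\Vert\sigma)=\tr\rho(\log\rho-\log\sigma)$, also for subnormalized operators. Complex powers of a positive semidefinite operator are taken on its support. The relay holds $B_2$, of dimension $d_2$, and the receiver holds $B_3$. Given a copy $B_3'$ of $B_3$, we put $\ket\Phi=\sum_j\ket j_{B_3}\ket j_{B_3'}$ and $\Phi=\ket\Phi\!\bra\Phi$. Identity factors are often suppressed. If a c-q channel $x\mapsto\omega_x$ has capacity $\chi$, and $\sigma$ is the average output of an optimal input distribution, then $D(\omega_x\Vert\sigma)\le\chi$ for every $x$~\cite{SWopt}.

\smallskip\noindent\textbf{Partial transposition:}
The superscript $\Gamma$ denotes transposition of all $B_2$ systems, and $\sigma\ge0$ is PPT if $\sigma^\Gamma\ge0$. Suppose that $0\le W_i^\Gamma\le\widetilde W_i^\Gamma$ for $i=1,\dots,n$, and that the vector $f$ is a product across the cut between $B_2^n$ and all other systems. Then
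\begin{equation}\label{eq:tensor}
\bra f\textstyle\bigotimes_iW_i\ket f\le\bra f\bigotimes_i\widetilde W_i\ket f .
\end{equation}
Indeed, $\bigotimes_iW_i^\Gamma\le\bigotimes_i\widetilde W_i^\Gamma$ and $(\ket f\!\bra f)^\Gamma\ge0$.

\smallskip\noindent\textbf{Fidelity and affinity:}
For $\omega,\omega'\ge0$, let $F(\omega,\omega')=\Vert\sqrt\omega\sqrt{\omega'}\Vert_1$ and $A(\omega,\omega')=\tr\sqrt\omega\sqrt{\omega'}$. Both are multiplicative on tensor products and nondecreasing under channels. We have $A\le F$, with equality exactly when $\omega$ and $\omega'$ commute. On subnormalized states, $A$ is continuous uniformly in the dimension, because $\Vert\sqrt\omega-\sqrt{\omega'}\Vert_2^2\le\Vert\omega-\omega'\Vert_1$~\cite{PS}.

\smallskip\noindent\textbf{Recovery:}
Let $\sum_a\ket a\!\bra a_X\ot\omega_a$ be a state, and suppose that a channel $\mathcal M$ on the second system lowers the mutual information by $\ell$. Then there is a channel $\mathcal R$ such that~\cite{FR,JRSWW}
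\begin{equation}\label{eq:recovery}
\sum_a\Vert\mathcal R\mathcal M(\omega_a)-\omega_a\Vert_1\le2\sqrt\ell .
\end{equation}

\smallskip\noindent\textbf{Relay strategies:}
A c-q relay channel $\mathcal N$ maps $(x_1,x_2)$ to a state $\rho^{x_1x_2}$ on $B_2B_3$. Codes and the capacity $C(\mathcal N)$ are defined as in~\cite{DGHW}. In particular, the relay has unlimited quantum memory, and it produces its $i$th input $x_{2,i}$ from its first $i-1$ received systems.

Composing the relay's operations along a transcript $x_2^n$ gives an operator $E_{x_2^n}\ge0$ on $B_2^n$. These operators sum to $\id$. By causality, the sum of $E_{x_2^n}$ over $x_{2,i+1},\dots,x_{2,n}$ acts trivially on systems $i,\dots,n$. A \emph{strategy} is such a family, together with a decomposition of each $E_{x_2^n}$ into finitely many nonzero terms $\ket{\phi_y}\!\bra{\phi_y}$. The index $y$ thus determines a transcript $x_2^n(y)$. When $|\mathcal X_2|=1$, a strategy is an arbitrary rank-one POVM on $B_2^n$.

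Given operators $O_i^{x_2}$ on $B_2$, consider
\begin{equation}\label{eq:causal}
\sum_y\bra{\phi_y}\textstyle\bigotimes_iO_i^{x_{2,i}(y)}\ket{\phi_y}.
\end{equation}
Summing over the rounds from last to first gives two facts.
\begin{itemize}
\item[(N1)] If all $O_i^{x_2}$ are states, then \eqref{eq:causal} equals $1$. If they are positive semidefinite with trace at most $c$, it is at most $c^n$.
\item[(N2)] Fix $x_1^n$ and $i$. If $O_j^{x_2}=\tr_{B_3}\rho^{x_{1,j}x_2}$ for $j\ne i$, and $O_i^{x_2}$ is arbitrary, then \eqref{eq:causal} equals $\EE\tr O_i^{X_{2,i}}$. Here $X_{2,i}$ is the relay's $i$th input when $x_1^n$ is sent.
\end{itemize}

\section{Local Measurement Lemma}\label{sec:lemma}
We want a lower bound on the relative entropy lost by measuring $B_2^n$ while keeping $B_3^n$. Let $\rho$ be a state on $B_2B_3$, and let $\sigma$ be a positive definite PPT state. For $t\in\R$ and $w=(1+\mathrm it)/2$, define operators on $B_2B_3B_3'$ by
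\begin{equation*}
\xi_t=\rho^{w}(\id_{B_2}\ot\Phi)\rho^{\bar w},\qquad
\zeta_t=\sigma^{\bar w}\xi_t\sigma^{w},\qquad
\Lambda_t=\sigma^{-w}\xi_t\sigma^{-\bar w}.
\end{equation*}
Note that $\xi_t$ is a state. Set
\begin{equation}\label{eq:kappa}
\kappa_t(\rho\Vert\sigma)=-\log\inf\bigl\{\tr\zeta_tW^{-1}\;:\;W>0,\ \ 0\le W^\Gamma\le\sigma^\Gamma\ot\id_{B_3'}\bigr\}.
\end{equation}
The infimum is a semidefinite program. The choice $W=\sigma\ot\id$ is feasible and has value $1$, so $\kappa_t\ge0$. The feasible set does not depend on $t$, so $\kappa_t$ is lower semicontinuous in $t$. We define the \emph{penalty}
\begin{equation*}
\Delta(\rho\Vert\sigma)=\int_\R\beta(t)\,\kappa_t(\rho\Vert\sigma)\,dt,\qquad
\beta(t)=\frac{\pi/2}{\cosh(\pi t)+1}.
\end{equation*}

\begin{lem}[Local measurement lemma]\label{lem:main}
Let $\rho^{x_1x_2}$ be states on $B_2B_3$, and let $\sigma^{x_2}$ be positive definite PPT states. Fix a word $x_1^n$ and a strategy $\{\phi_y\}$, and define operators on $B_3^n$ by
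\begin{equation*}
\rho_y=\bra{\phi_y}\textstyle\bigotimes_i\rho^{x_{1,i}x_{2,i}(y)}\ket{\phi_y},\qquad
\sigma_y=\bra{\phi_y}\bigotimes_i\sigma^{x_{2,i}(y)}\ket{\phi_y}.
\end{equation*}
Then
\begin{equation}\label{eq:main}
\sum_yD(\rho_y\Vert\sigma_y)\le\sum_{i=1}^n\EE\Bigl[D\bigl(\rho^{x_{1,i}X_{2,i}}\Vert\sigma^{X_{2,i}}\bigr)-\Delta\bigl(\rho^{x_{1,i}X_{2,i}}\Vert\sigma^{X_{2,i}}\bigr)\Bigr],
\end{equation}
where $X_2^n=x_2^n(y)$ and $y$ has probability $\tr\rho_y$.
\end{lem}

The proof is in Section~\ref{sec:proof}. The left side of \eqref{eq:main} is a relative entropy of states, so the case $n=1$ gives $0\le\Delta\le D$. The following proposition says when the penalty is positive.

\begin{prp}\label{prp:npt}
Suppose that all eigenvalues of $\sigma$ and $\sigma^\Gamma$ are at least $\lambda>0$. Let $\nu_t=\max\{0,-\lambda_{\min}(\Lambda_t^\Gamma)\}$. Then $\kappa_t(\rho\Vert\sigma)\ge\lambda^2\nu_t^2/8$. In particular, $\Delta(\rho\Vert\sigma)>0$ if $\Lambda_0$ is not PPT.
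\end{prp}
\begin{proof}
Assume $\nu_t>0$. Let $P$ project onto an eigenvector of $\Lambda_t^\Gamma$ with eigenvalue $-\nu_t$, and put $H=\sigma^{-\bar w}P^\Gamma\sigma^{-w}$. Then $\tr\xi_tH=-\nu_t$. Since $\Vert P^\Gamma\Vert_2=1$, we also have $\nu_t\le\Vert H\Vert_\infty\le1/\lambda$. For $s=\nu_t\lambda^2/4\le\lambda/4$, the operator
\[W=\sigma\ot\id-sP^\Gamma=\sigma^{\bar w}(\id-sH)\sigma^w\]
is feasible in \eqref{eq:kappa}. As $(1-r)^{-1}\le1+r+2r^2$ for $|r|\le1/2$,
\[\tr\zeta_tW^{-1}=\tr\xi_t(\id-sH)^{-1}\le1-s\nu_t+2s^2/\lambda^2=1-\lambda^2\nu_t^2/8 .\]
The last claim follows because $\nu_t$ is continuous in $t$.
\end{proof}

\begin{remark*}
Lemma~\ref{lem:main} also applies to hypothesis testing. Suppose that two parties test $\rho^{\ot n}$ against $\sigma^{\ot n}$, with $\sigma$ positive definite and PPT, using arbitrary local operations and unlimited classical communication from $B_2$ to $B_3$. If the type I error tends to zero, then by \eqref{eq:main} and data processing the type II exponent is at most $D(\rho\Vert\sigma)-\Delta(\rho\Vert\sigma)$.
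\end{remark*}

\section{Application to the Classical-Quantum Relay Channel}\label{sec:relay}
\subsection{Strengthened Cutset Bound}
The cutset bound of~\cite{DGHW} states that $C(\mathcal N)$ is at most
\begin{equation*}
C_{\rm cut}=\max_{p_{X_1X_2}}\min\{I(X_1X_2;B_3),\,I(X_1;B_2B_3|X_2)\}.
\end{equation*}

\begin{thm}[Strengthened cutset bound]\label{thm:converse}
For every c-q relay channel,
\begin{equation}\label{eq:converse}
C(\mathcal N)\le\max_{p_{X_1X_2}}\min\Bigl\{I(X_1X_2;B_3),\ \inf_{\sigma}\EE\bigl[D(\rho^{X_1X_2}\Vert\sigma^{X_2})-\Delta(\rho^{X_1X_2}\Vert\sigma^{X_2})\bigr]\Bigr\},
\end{equation}
where the infimum is over families $\{\sigma^{x_2}\}$ of positive definite PPT states. If all outputs $\rho^{x_1x_2}$ are PPT, then the right side is at most $C_{\rm cut}$.
\end{thm}
\begin{proof}
Take a code of length $n$ with uniform message $M$. Let $p$ be the distribution of $(X_{1,i},X_{2,i})$, averaged over $i$. The multiple access cut $I(M;B_3^n)\le nI(X_1X_2;B_3)_p$ is proved in~\cite[Appendix]{DGHW}.

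For the other cut, refine the relay's operations to a strategy. Given a message $m$, the state $\sum_y\ket y\!\bra y_Y\ot\rho_y^{(m)}$ extends the receiver's state. By (N1), $\sum_y\ket y\!\bra y_Y\ot\sigma_y$ is a state as well, and it does not depend on $m$. Hence, for every admissible $\sigma$,
\begin{equation}\label{eq:info}
I(M;B_3^n)\le I(M;YB_3^n)\le\EE_M\sum_yD(\rho_y^{(M)}\Vert\sigma_y)\le n\,\EE_p[D-\Delta],
\end{equation}
by Lemma~\ref{lem:main}. Fano's inequality gives \eqref{eq:converse}. The maximum is attained because the objective is upper semicontinuous in $p$.

If the outputs are PPT, let $\sigma^{x_2}$ tend to $\sum_{x_1}p(x_1|x_2)\rho^{x_1x_2}$ through mixtures with the maximally mixed state. Then $\EE_pD$ tends to $I(X_1;B_2B_3|X_2)$, while $\Delta\ge0$.
\end{proof}

\subsection{Conditionally Independent Outputs}
For product outputs with full-rank receiver states, the penalty vanishes only when all correlation between $B_2$ and $B_3$ passes through a classical variable that the relay can read without disturbance. The first half of the next proof is related to the structure of low-rank PPT states found in~\cite{HLVC}.

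\begin{lem}\label{lem:structure}
Let $\sigma=\sum_ap(a)\rho_a\ot\tau_a$ be a mixture of product states, with $p(a)>0$ and $\tau_a>0$ for all $a$, and with $\sum_ap(a)\rho_a>0$. Suppose that $\Delta(\rho_a\ot\tau_a\Vert\sigma)=0$ for all $a$. Then there is a projective measurement $\{P_j\}$ on $B_2$, commuting with every $\rho_a$, such that
\begin{equation}\label{eq:markov}
\sigma=\sum_j\sigma_j\ot\tau'_j,\qquad\sigma_j=P_j\sigma_jP_j\ge0,\quad\tau_j'\ge0 .
\end{equation}
If moreover the $\tau_a$ are linearly independent, then the $\rho_a$ commute.
\end{lem}
\begin{proof}
Both $\sigma$ and $\sigma^\Gamma$ are positive definite. By Proposition~\ref{prp:npt}, the operator $\Lambda_0$ of each letter is therefore PPT. Put $T=\sigma^{-1/2}$. The factor $\tau_a^{1/2}$ in $\Lambda_0$ can be moved across $\ket\Phi$ to $B_3'$ and inverted there. Hence $T(\rho_a\ot\Phi)T$ is PPT.

Write $T=\sum_{k,l}T_{kl}\ot\ket k\!\bra l$ and $T_0=\tr_{B_3}T>0$, and define
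\[\tilde\rho_a=T_0^{1/2}\rho_aT_0^{1/2},\qquad\mathcal K=\operatorname{span}\{T_0^{-1/2}T_{kl}T_0^{-1/2}\}.\]
The space $\mathcal K$ contains $\id$ and is closed under adjoints. The blocks of $T(\rho_a\ot\Phi)T$ with respect to $B_3B_3'$ are $T_{kl}\rho_aT_{k'l'}^\dagger$. Conjugate by $T_0^{-1/2}$, and take the two linear combinations of block indices that correspond to $\id$ and to some $K\in\mathcal K$. The PPT property gives
\[\mathsf M=\begin{pmatrix}\tilde\rho_a&K\tilde\rho_a\\ \tilde\rho_aK^\dagger&K\tilde\rho_aK^\dagger\end{pmatrix}\ge0 .\]
For $\mathsf V=\binom{-K}{\id}$ we find
\[0\le\tr\mathsf V^\dagger\mathsf M\mathsf V=\tr\tilde\rho_a[K,K^\dagger].\]
The same inequality holds for $K^\dagger$, so this trace is zero and $\mathsf M\mathsf V=0$. The first row of this equation says $[K,\tilde\rho_a]=0$. The second then says $\tilde\rho_a[K,K^\dagger]=0$. Since $\sum_ap(a)\tilde\rho_a>0$, every $K\in\mathcal K$ is normal. Applying this to $K_1+\mathrm iK_2$ shows that the Hermitian elements of $\mathcal K$ commute.

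Let $P_j$ be the minimal projectors of the commutative algebra generated by $\mathcal K$. They commute with each $\tilde\rho_a$, and
\[\widetilde T:=T_0^{-1/2}TT_0^{-1/2}=\sum_jP_j\ot Q_j\]
for some $Q_j>0$. The identity $T\sigma T=\id$ reads
\[\widetilde T\Bigl(\sum_ap(a)\tilde\rho_a\ot\tau_a\Bigr)\widetilde T=T_0^{-1}\ot\id .\]
Its left side commutes with $P_j$. Hence so does $T_0$, and so does each $\rho_a$. Thus $T=\sum_jT_0P_j\ot Q_j$, and $\sigma=T^{-2}$ has the form \eqref{eq:markov}.

Finally, $\sum_ap(a)P_j\rho_a\ot\tau_a=\sigma_j\ot\tau_j'$. If the $\tau_a$ are linearly independent, applying the dual functionals shows that each $P_j\rho_a$ is a multiple of $\sigma_j$. The $\rho_a$ then commute.
\end{proof}

For a large class of channels, it follows that the cutset bound is loose whenever the broadcast cut affects its value.

\begin{cor}\label{cor:strict}
Let $|\mathcal X_1|\ge2$, and suppose that every output is a product of positive definite states on $B_2$ and $B_3$. Suppose also that, for each $x_2$, the receiver's states are linearly independent and no two of the relay's states commute. If $C_{\rm cut}<\max_pI(X_1X_2;B_3)$, then $C(\mathcal N)<C_{\rm cut}$.
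\end{cor}
\begin{proof}
Otherwise, some $p$ makes both terms in \eqref{eq:converse} at least $C_{\rm cut}$, which is positive. Let $\sigma^{x_2}$ be the average output given $x_2$, chosen arbitrarily if $p(x_2)=0$. Then
\[I(X_1;B_2B_3|X_2)-\EE_p\Delta\ge C_{\rm cut}>0 .\]
So some $x_2$ occurs together with at least two values of $x_1$, and Lemma~\ref{lem:structure} gives $\EE_p\Delta>0$. The broadcast cut at $p$ therefore exceeds $C_{\rm cut}$. Now mix $p$ with a small amount of a maximizer of $I(X_1X_2;B_3)$. By continuity of the broadcast cut and concavity of the multiple access cut, both then exceed $C_{\rm cut}$, which is impossible.
\end{proof}

\subsection{Unlimited Relay Link}
We turn to Cover's model. The sender's input $x$ produces $\rho_x\ot\tau_x$ on $B_2B_3$, and the relay's input reaches the receiver over a separate noiseless classical link of rate $R_0$. Let $C_\infty$ be the supremum of the capacity over $R_0$, and let
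\[\chi=\max_{p_X}I(X;B_2B_3)\]
be the broadcast cut. An input distribution is \emph{optimal} if it attains $\chi$. Clearly $C_\infty\le\chi$.

\begin{thm}[Attainability of the broadcast cut]\label{thm:cover}
Suppose that every $\tau_x$ is positive definite.
\begin{enumerate}
\item[(a)] If the $\tau_x$ are linearly independent, then $C_\infty=\chi$ if and only if the states $\rho_x$, $x\in\supp p$, commute for some optimal $p$.
\item[(b)] If every $\rho_x$ is positive definite, then $C_\infty=\chi$ if and only if there is a distribution $p_{UX}$ on a finite set such that $p_X$ is optimal, $I(U;B_3|B_2)=0$, and for each $u$ the states $\rho_x$ with $p(u,x)>0$ commute.
\end{enumerate}
In either case, if $C_\infty=\chi$, then the link rate $R_0=2\log d_2$ already achieves $\chi$.
\end{thm}

\begin{proof}
The Appendix shows that, whenever the $\rho_x$ commute given $U$, the rate
\begin{equation}\label{eq:dm}
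I(U;B_2)+I(X;B_2B_3|U)=I(X;B_2B_3)-I(U;B_3|B_2)
\end{equation}
is achievable with $R_0=2\log d_2$. This proves sufficiency, with $U$ constant in (a).

For necessity, suppose $C_\infty=\chi$. By Fano's inequality, there are codes of lengths $n\to\infty$, with messages $M$, codewords $X^n$, and rank-one measurements of $B_2^n$ with outcomes $Y$, such that
\begin{equation}\label{eq:good}
n\chi-o(n)\le I(M;YB_3^n)\le I(M;B_2^nB_3^n)\le nI(X;B_2B_3)_{p_n}.
\end{equation}
Here $p_n$ is the average letter distribution. Pass to a subsequence on which $p_n\to p$. Then $p$ is optimal. Let $\sigma$ be its average output, and restrict $B_2$ to the span of the supports of the $\rho_x$. Since $D(\rho_x\ot\tau_x\Vert\sigma)\le\chi$ for all $x$, we have $\sum_xp(x)\rho_x>0$, so $\sigma$ is positive definite and PPT. By \eqref{eq:info},
\[\chi-o(1)\le\chi-\sum_xp_n(x)\Delta(\rho_x\ot\tau_x\Vert\sigma).\]
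The penalty therefore vanishes on $\supp p$, and Lemma~\ref{lem:structure} applies. This proves (a). For (b) we continue in four steps, using the projectors $P_j$ of that lemma.

\smallskip\noindent\textbf{The relay loses little even without $B_3$:}
Let $G_0$ record the positions and values of the letters of $X^n$ that lie outside $\supp p$. Since $p_n\to p$, we have $S(G_0)=o(n)$. Given $G_0$, measure $\{P_j\}$ at every other position $i$, with outcome $J_i$, and put $J_i=*$ at the recorded positions. Then perform the original measurement. The first stage does not change the joint state of $MYB_3^n$, because the $P_j$ commute with the states they act on.

Write $Z=(J^n,Y)$. Given $M$, the system $B_3^n$ is independent of $Z$. Subadditivity and concavity of conditional entropy therefore give
\[I(M;B_3^n|G_0Z)\le n\bigl[S(B_3|J)-S(B_3|X)\bigr]_{p_n}=nI(X;B_3|B_2)_p+o(n).\]
The equality uses $S(B_3|J)_p=S(B_3|B_2)_p$, which follows from \eqref{eq:markov}. Together with \eqref{eq:good}, this yields $I(M;G_0Z)\ge nI(X;B_2)_p-o(n)$. On the other hand, $I(M;G_0B_2^n)\le nI(X;B_2)_p+o(n)$. Hence
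\[L:=I(M;B_2^n|G_0)-I(M;Z|G_0)=o(n).\]

\smallskip\noindent\textbf{It loses little about each letter:}
We condition on a few letters, as in correlation rounding~\cite{RT}. For $\Omega\subseteq\{1,\dots,n\}$, let
\[L(\Omega)=I(X_\Omega;B_2^n|G_0)-I(X_\Omega;Z|G_0).\]
The chain rule and data processing give $0\le L(\Omega)\le L$, and
\[L(\Omega\cup\{i\})-L(\Omega)=I(X_i;B_2^n|G_0X_\Omega)-I(X_i;Z|G_0X_\Omega).\]
Put $k=\lceil\sqrt{n(L+1)}\rceil$. Starting from the empty set, add an index as long as one of these increments exceeds $L/k$. The process stops with $|\Omega|\le k$. Then $G=(G_0,X_\Omega)$ satisfies $S(G)=o(n)$, and for every $i$,
\begin{equation}\label{eq:local}
I(X_i;GB_2^n)-I(X_i;GZ)\le L/k=o(1).
\end{equation}

\smallskip\noindent\textbf{It distinguishes noncommuting letters:}
This step is a robust form of the no-broadcasting principle~\cite{Barnum}. Fix $i$. The subnormalized state of $GB_2^n$ on the event $X_i=a$ has the form $\omega_a=\rho_a\ot\theta_a$, where $\theta_a$ describes $G$ and the positions other than $i$. Let $\mathcal M$ be the measurement channel from $GB_2^n$ to $GZ$. Let $\mathcal R$ be the recovery channel given by \eqref{eq:recovery} and \eqref{eq:local}.

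Suppose that $\rho_a$ and $\rho_b$ do not commute, so that $c=A(\rho_a,\rho_b)/F(\rho_a,\rho_b)<1$. The outputs of $\mathcal M$ are classical, and therefore
\begin{align*}
F(\mathcal M\omega_a,\mathcal M\omega_b)&=A(\mathcal M\omega_a,\mathcal M\omega_b)\le A(\mathcal R\mathcal M\omega_a,\mathcal R\mathcal M\omega_b)\\
&\le A(\rho_a,\rho_b)A(\theta_a,\theta_b)+o(1)\\
&\le cF(\omega_a,\omega_b)+o(1)\le cF(\mathcal M\omega_a,\mathcal M\omega_b)+o(1).
\end{align*}
Thus $F(\mathcal M\omega_a,\mathcal M\omega_b)=o(1)$, uniformly in $i$.

Let $U_i$ be the outcome of $\mathcal M$ when a maximally mixed state is supplied in place of the $i$th relay system. Then $U_i$ is independent of $B_{2,i}B_{3,i}$ given $X_i$. Each $\rho_a$ is positive definite, so it dominates a fixed multiple of the maximally mixed state. It follows that
\begin{equation}\label{eq:separate}
\sum_u\sqrt{\Pr(X_i=a,U_i=u)\Pr(X_i=b,U_i=u)}=o(1)\qquad\text{whenever }[\rho_a,\rho_b]\ne0 .
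\end{equation}

\smallskip\noindent\textbf{Identification of $U$:}
The variable $U_i$ is obtained from $G$ and the relay systems other than the $i$th. By data processing and strong subadditivity,
\begin{align}
\sum_iS(B_{3,i}|B_{2,i}U_i)&\ge S(B_3^n|B_2^nG)\ge S(B_2^nB_3^n)-S(B_2^n)-S(G)\nonumber\\
&\ge nS(B_3|B_2)_p-o(n).\label{eq:cond}
\end{align}
The last step uses \eqref{eq:good} for $S(B_2^nB_3^n)$ and subadditivity for $S(B_2^n)$.

Choose $i$ uniformly, and let $\mu_n$ be the law of the posterior distribution $q$ of $X_i$ given $(i,U_i)$. The simplex is compact, so a subsequence of $\mu_n$ converges weakly to some $\mu$, which has mean $p$. By \eqref{eq:separate}, $\int\sqrt{q(a)q(b)}\,d\mu=0$ for every noncommuting pair. Thus $\mu$-almost every $q$ is supported on letters whose relay states commute. By \eqref{eq:cond},
\[\int S(B_3|B_2)_q\,d\mu\ge S(B_3|B_2)_p .\]
Draw $q$ from $\mu$, draw $X$ from $q$, and let $U=\supp q$, which takes finitely many values. Concavity of conditional entropy gives $S(B_3|B_2U)\ge S(B_3|B_2)_p$, that is, $I(U;B_3|B_2)=0$. This proves (b).
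\end{proof}

\begin{example*}
Let the input be binary, and let $\tau_0\ne\tau_1$ be positive definite. These states are linearly independent, and an optimal distribution uses both letters. By Theorem~\ref{thm:cover}(a),
\[C_\infty=\chi\quad\Longleftrightarrow\quad[\rho_0,\rho_1]=0 .\]
For instance, suppose the relay receives one of two distinct nonorthogonal pure states, and the receiver sees a binary symmetric channel with crossover probability in $(0,1/2)$. Then the capacity stays bounded away from $\chi$ for all link rates.
\end{example*}

\begin{remark*}
If the relay and the receiver share $\log d_2$ ebits per channel use, the relay can teleport $B_2$ at link rate $2\log d_2$, and the capacity is $\chi$. Entanglement therefore strictly increases the capacity of every channel that satisfies the hypotheses of (a) or (b) but fails the corresponding criterion. For these channels, no unassisted version of compress-forward can tend to the broadcast cut as the link rate grows. In this sense the assistance contemplated in~\cite{DGHW} is necessary.
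\end{remark*}

\section{Proof of the Local Measurement Lemma}\label{sec:proof}
We construct a subharmonic function on the strip $0\le\operatorname{Re}z\le1$ which equals $1$ at the origin and is at most $1$ on the boundary. The lemma is the statement that its slope at the origin is nonpositive. In this section all logarithms are natural, including those in $D$ and $\kappa_t$.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
For each $y$, abbreviate $\boldsymbol\rho=\bigotimes_i\rho^{x_{1,i}x_{2,i}(y)}$ and $\boldsymbol\sigma=\bigotimes_i\sigma^{x_{2,i}(y)}$, suppressing their dependence on $y$. Put $V_y=\ket{\phi_y}\ot\id_{B_3^n}$, so that $\rho_y=V_y^\dagger\boldsymbol\rho V_y$ and $\sigma_y=V_y^\dagger\boldsymbol\sigma V_y>0$. Define
\begin{equation*}
g_y(z)=\tr\bigl[V_y^\dagger\,\boldsymbol\rho^{1-z/2}\boldsymbol\sigma^{z/2}\,V_y\,\sigma_y^{-z/2}\rho_y^{z/2}\bigr].
\end{equation*}
This function is entire and is bounded on the strip.

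For each pair $(x_1,x_2)$, choose a bounded continuous function $k_{x_1x_2}$ with $0\le k_{x_1x_2}(t)\le\kappa_t(\rho^{x_1x_2}\Vert\sigma^{x_2})$. Let $h_{x_1x_2}$ be the bounded harmonic function on the strip with boundary values $0$ at $\mathrm it$ and $k_{x_1x_2}(t)$ at $1+\mathrm it$. For $0<\theta<1$, the Poisson formula~\cite{Widder} reads
\[h_{x_1x_2}(\theta)=\int_\R\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}\,k_{x_1x_2}(t)\,dt .\]
Hence $h_{x_1x_2}(\theta)/\theta\to\int\beta\,k_{x_1x_2}$ as $\theta\downarrow0$. Put $h_y=\sum_ih_{x_{1,i}x_{2,i}(y)}$ and
\begin{equation*}
u(z)=\sum_y|g_y(z)|\,e^{h_y(z)/2}.
\end{equation*}
Each summand is the exponential of a subharmonic function, or is identically zero. So $u$ is subharmonic, and it is bounded and continuous on the closed strip.

\smallskip\noindent\textbf{Left boundary:}
At $z=\mathrm it$, imaginary powers are contractions, so
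\[|g_y(\mathrm it)|\le\Vert\boldsymbol\rho^{1/2}V_y\Vert_2\,\Vert\boldsymbol\rho^{1/2}\boldsymbol\sigma^{\mathrm it/2}V_y\Vert_2 .\]
Both $\boldsymbol\rho$ and $\boldsymbol\sigma^{-\mathrm it/2}\boldsymbol\rho\,\boldsymbol\sigma^{\mathrm it/2}$ are tensor products of states, whose $i$th factors depend on $y$ only through $x_{2,i}(y)$. By (N1), the square of each of the two norms sums to $1$ over $y$. The Cauchy--Schwarz inequality gives $u(\mathrm it)\le1$.

\smallskip\noindent\textbf{Right boundary:}
Fix $t$, and let $w=(1+\mathrm it)/2$ and $N_y=\sigma_y^{-w}\rho_y^w$. On $B_2^nB_3^nB_3'^n$, define
\[e_y=\boldsymbol\sigma^{\bar w}\boldsymbol\rho^{w}\bigl(\ket{\phi_y}\ot\ket\Phi^{\ot n}\bigr),\qquad
f_y=\ket{\phi_y}\ot N_y\ket\Phi^{\ot n}.\]
Then $g_y(1+\mathrm it)=\langle e_y,f_y\rangle$. The vector $f_y$ is a product across the cut between $B_2^n$ and the rest.

Fix $\eps>0$. For each $(x_1,x_2)$, choose a feasible $W^{x_1x_2}$ in \eqref{eq:kappa} such that
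\[e^{k_{x_1x_2}(t)}\tr\bigl[\zeta_t^{x_1x_2}(W^{x_1x_2})^{-1}\bigr]\le1+\eps ,\]
where $\zeta_t^{x_1x_2}$ is built from $\rho^{x_1x_2}$ and $\sigma^{x_2}$. Let $W_y=\bigotimes_iW^{x_{1,i}x_{2,i}(y)}$. By \eqref{eq:tensor},
\[\langle f_y,W_yf_y\rangle\le\langle f_y,(\boldsymbol\sigma\ot\id)f_y\rangle=\tr N_y^\dagger\sigma_yN_y=\tr\rho_y ,\]
and these numbers sum to $1$. Next,
\[e^{h_y(1+\mathrm it)}\langle e_y,W_y^{-1}e_y\rangle=\bra{\phi_y}\textstyle\bigotimes_iO^{x_{1,i}x_{2,i}(y)}\ket{\phi_y},\]
where, omitting the labels $x_1x_2$,
\[O=e^{k(t)}\bra\Phi\rho^{\bar w}\sigma^{w}W^{-1}\sigma^{\bar w}\rho^{w}\ket\Phi\]
is a positive semidefinite operator on $B_2$. Its trace is $e^{k(t)}\tr\zeta_tW^{-1}\le1+\eps$, so (N1) applies. Using $|\langle e_y,f_y\rangle|^2\le\langle e_y,W_y^{-1}e_y\rangle\langle f_y,W_yf_y\rangle$ and then the Cauchy--Schwarz inequality over $y$, we obtain $u(1+\mathrm it)\le(1+\eps)^{n/2}$. As $\eps$ is arbitrary, $u(1+\mathrm it)\le1$.

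\smallskip\noindent\textbf{Slope at the origin:}
By the maximum principle for bounded subharmonic functions on a strip, $u\le1$ everywhere. In particular,
\[\sum_y\operatorname{Re}g_y(\theta)\,e^{h_y(\theta)/2}\le1\qquad(0\le\theta\le1).\]
Equality holds at $\theta=0$, because $g_y(0)=\tr\rho_y$. The right derivative at $0$ is therefore nonpositive:
\begin{equation}\label{eq:slope}
2\sum_y\operatorname{Re}g_y'(0)+\sum_i\EE\int_\R\beta\,k_{x_{1,i}X_{2,i}}\le0 .
\end{equation}
The support projector $\Pi_y=\rho_y^0$ satisfies $\Pi_yV_y^\dagger\boldsymbol\rho=V_y^\dagger\boldsymbol\rho$. Differentiating $g_y$ thus gives
\[2g_y'(0)=D(\rho_y\Vert\sigma_y)-\tr\bigl[V_y^\dagger\boldsymbol\rho(\log\boldsymbol\rho-\log\boldsymbol\sigma)V_y\bigr].\]
The operator $\boldsymbol\rho(\log\boldsymbol\rho-\log\boldsymbol\sigma)$ is a sum of $n$ tensor products, each differing from $\boldsymbol\rho$ in one factor. By (N2), the last trace sums over $y$ to $\sum_i\EE D(\rho^{x_{1,i}X_{2,i}}\Vert\sigma^{X_{2,i}})$.

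Substitute this into \eqref{eq:slope}. Each $\kappa_t$ is nonnegative and lower semicontinuous in $t$, so it is an increasing limit of admissible functions $k$. Monotone convergence gives \eqref{eq:main}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The broadcast cut credits the receiver with the relay's quantum systems. Theorem~\ref{thm:converse} charges a single-letter penalty for the fact that only classical information can be forwarded. For conditionally independent outputs of full rank, Theorem~\ref{thm:cover} shows that an unlimited link reaches the cut only when a decode-then-measure scheme does.

We have not determined $C_\infty$ when it is below $\chi$, and we do not claim that \eqref{eq:converse} is tight. Our strictness results also need full-rank states at the receiver. They do not cover channels whose two outputs are both pure, such as coherent states divided by a beam splitter. For outputs that are not PPT, \eqref{eq:converse} remains valid but may be weaker than the cutset bound. Some restriction of this kind is unavoidable, since the channel itself could supply the entanglement needed for teleportation. Finally, our criterion depends on the classical communication being one-way. It would be interesting to know how it changes when the receiver can also send classical messages to the relay.

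\appendix[Achievability of the Decode-Then-Measure Rate]
We show that \eqref{eq:dm} is achievable when the $\rho_x$ commute given $U$. The argument uses only standard tools.

Take codes $u^n(m')$ for the channel $u\mapsto\sum_xp(x|u)\rho_x$, with composition tending to $p_U$, rate tending to $I(U;B_2)$ from below, and vanishing error probability~\cite{Winter}. (If $I(U;B_2)=0$, use a single codeword.) Let $M'$ be uniform. Given $M'$, draw the letters $X_i$ independently from $p(\cdot|u_i(M'))$.

The relay applies the square-root instrument of the decoding POVM and obtains an estimate $\hat m'$. It then measures its $i$th system in a common eigenbasis of the states compatible with $u_i(\hat m')$. Let $Y$ consist of $\hat m'$ and these outcomes. It takes at most $d_2^{2n}$ values.

By the gentle measurement lemma~\cite{Winter}, the state of $M'X^nYB_3^n$ is within $o(1)$ in trace norm of the state that would result if the relay were simply told $M'$. In that case the eigenbasis measurements lose nothing, and
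\[I(M'X^n;YB_3^n)=nI(U;B_2)+nI(X;B_2B_3|U)-o(n).\]
All dimensions are at most exponential in $n$, so by continuity of entropy the same estimate holds for the actual state.

The relay forwards $Y$ during the next block, at rate $2\log d_2$. This turns each block into one use of a memoryless c-q channel from $x^n$ to $YB_3^n$. The Holevo--Schumacher--Westmoreland theorem~\cite{Holevo,SW}, applied over many blocks, achieves the mutual information above. Letting $n\to\infty$ gives \eqref{eq:dm}.

\end{document}
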